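\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\core}{\operatorname{core}}

\begin{document}

\begin{frontmatter}

\title{Order-independent consistent transformations of non-dogmatic belief functions: a dictatorship theorem for four or more hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A consistent transformation replaces a belief function by one whose focal elements have a common point, and leaves it unchanged if they already have one. A reasoner who applies such a transformation after each use of Dempster's rule is always in a consistent state. We ask whether that state can be independent of the order in which the evidence arrives. Inputs and outputs are non-dogmatic belief functions on a finite frame, and no continuity or symmetry is assumed. With four or more hypotheses, order independence forces a dictator: once an arbitrarily weak doubt has been cast on each hypothesis, the core of the state is one predetermined hypothesis, whatever the other evidence. If order independence is required only for consistent inputs, at most two hypotheses escape permanent exclusion. With three hypotheses all three can escape it, but the core is then chosen by a weighted veto rule. Explicit transformations attain all these bounds. It follows that, with three or more hypotheses, no order-independent transformation comes within a constant factor of the best consistent approximation, in any norm.
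\end{abstract}

\end{frontmatter}

\section{Introduction}

A belief function (b.f.) \cite{shafer} is \emph{consistent} when its core, the intersection of its focal elements, is not empty. Cuzzolin \cite{cuzzolin09,cuzzolin14} treats these b.f.s as the evidential analogue of consistent knowledge bases. Since Dempster's rule does not preserve consistency, he proposes to restore it in the course of reasoning by a \emph{consistent transformation}, and he computes the transformations that minimize the $L_1$, $L_2$ and $L_\infty$ distances. Some of his solutions recover the focused transformation of Dubois and Prade \cite{dubois90}.

\emph{Transformations in a reasoning process.} Those results concern a single application of the transformation. Repeated application raises a new issue. Suppose that one witness supports $\{x\}$ to degree $0.7$, that two others each support $\{y\}$ to degree $0.5$, and that the mass-space $L_1$ transformation of \cite{cuzzolin14} is applied after each combination. If the witness for $x$ is heard first, the final core is $\{x\}$. If that witness is heard last, it is $\{y\}$. Dempster's rule is blind to order, so the effect is due to the transformation. Can a better transformation avoid it, and what must such a transformation look like?

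\emph{Earlier work.} On a binary frame it can be avoided by the certainty-factor rule of EMYCIN \cite{buchanan}, which cancels opposite weights of evidence. The algebra of such rules, and of Dempster's rule on two hypotheses, is developed in \cite{hajek}. On larger frames the closest construction we know is Daniel's non-conflicting part \cite{daniel}, the consonant b.f. with the same contour function up to a factor. It is compatible with Dempster's rule, but it alters every consistent b.f. that is not consonant. Particular ways of reallocating conflict, such as those of \cite{yager,dubois88}, are known not to be associative; see the survey \cite{smets07}. We know of no earlier result that covers all the transformations fixing the consistent b.f.s.

\emph{Contribution and outline.} We answer the question for non-dogmatic b.f.s, those giving positive mass to the whole frame $\Theta$. Call a hypothesis \emph{live} if, from every state, some evidence brings it into the core. We prove that the largest number of live hypotheses that order independence allows is exactly the following.
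\[
\begin{array}{l|ccc}
 & |\Theta|=2 & |\Theta|=3 & |\Theta|\geq 4\\ \hline
\text{order independence for all inputs} & 2 & 3 & 1\\
\text{order independence for consistent inputs} & 2 & 3 & 2
\end{array}
\]
The main step shows that order independence alone imposes a linear structure on the weights of evidence. In it, the maximal simplices of the consistent complex that belong to live hypotheses give rise to cones which must fit together into a convex cone.

Section \ref{sec:theory} sets up the problem. Section \ref{sec:obstructions} proves the upper bounds, and Section \ref{sec:constructions} builds transformations that attain them. Section \ref{sec:discussion} draws the consequences for $L_p$ approximation. The proof of the structure theorem is in the Appendix.

\section{Theory: reasoning with consistent transformations} \label{sec:theory}

\subsection{Belief functions and weights of evidence}

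Let $\Theta$ be a frame of $n\geq2$ hypotheses, and let $E$ be the family of its non-empty proper subsets. We write $x^c$ for $\Theta\setminus\{x\}$ and call these sets \emph{coatoms}. A b.f. $b$ is specified by masses $m_b(A)\geq0$ that sum to one, with $m_b(\emptyset)=0$. Its focal elements are the sets of positive mass, and its commonality function is $q_b(B)=\sum_{A\supseteq B}m_b(A)$. We put
\[
\N=\{b: m_b(\Theta)>0\},\quad \CS^x=\{b\in\N: x\in\core(b)\},\quad \CS=\bigcup_{x\in\Theta}\CS^x .
\]
Thus all b.f.s in $\N$ and $\CS$ are non-dogmatic. Dempster's rule $\oplus$ multiplies the commonalities of non-empty sets and renormalizes, and it is always defined on $\N$. For $b,c\in\N$, every focal element of $b$ is focal for $b\oplus c$, and $\core(b\oplus c)=\core(b)\cap\core(c)$.

We use the weights of the canonical decomposition \cite{shafer,smets95} as coordinates. The weight vector $w_b\in\R^E$ is the solution of the triangular system
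\begin{equation}\label{eq:weights}
\ln\frac{q_b(B)}{q_b(\Theta)}=\sum_{A\in E,\,A\supseteq B}w_b(A),\qquad B\in E .
\end{equation}
It determines $b$, and $w_{b\oplus c}=w_b+w_c$. \emph{From now on we identify $b$ with $w_b$}, so that Dempster's rule is vector addition and the vacuous b.f. is $0$. By M\"obius inversion, $v\in\R^E$ belongs to $\N$ if and only if the numbers
\begin{equation}\label{eq:mass}
\tilde m_v(B)=\sum_{C\supseteq B}(-1)^{|C\setminus B|}\exp\Big(\sum_{A\in E,\,A\supseteq C}v(A)\Big),\qquad B\neq\emptyset,
\end{equation}
are non-negative. They are then the masses divided by the mass of $\Theta$.

Let $e_A$ be the unit vectors of $\R^E$; we abbreviate $e_{\{x\}}$ to $e_x$ and $e_{\{x,y\}}$ to $e_{xy}$. For $t\geq0$, $te_A$ is the simple support function with mass $1-e^{-t}$ on $A$. Sums of these, that is, vectors with non-negative weights, are the \emph{separable} b.f.s. A \emph{doubt on $x$} is a simple support function $te_{x^c}$ with $t>0$.

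\subsection{The consistent complex in weight coordinates}

For $B\in E$ and $z\notin B$ define the linear functional
\[
g_{B,z}(v)=\sum_{B\subseteq A\subseteq z^c}v(A).
\]
For $b\in\N$ we have $g_{B,z}(b)=\ln\big(q_b(B)/q_b(B\cup\{z\})\big)\geq0$. With each hypothesis $x$ we associate a subspace of dimension $D=2^{n-1}-1$ and two cones in it:
\[
\begin{array}{l}
V_x=\{v\in\R^E: v(A)=0 \text{ whenever } x\notin A\},\qquad S_x=\{v\in V_x: v\geq0\},\\[1mm]
K_x=\{v\in V_x: g_{B,z}(v)\geq0 \text{ whenever } x\in B,\ z\notin B\}.
\end{array}
\]
The interior $K_x^\circ$ of $K_x$ in $V_x$ is given by the strict inequalities.

\begin{lemma}\label{lem:cones}
(a) $\CS^x=\N\cap V_x$ and $S_x\subseteq\CS^x\subseteq K_x$.\\
(b) If $v\in K_x^\circ$, then $kv\in\CS^x$ for all large $k$, and $v\notin V_y$ for $y\neq x$.\\
(c) If $v\in S_x$ and $v(z^c)>0$ for all $z\neq x$, then $v\in K_x^\circ$.\\
(d) A b.f. $a\in\CS$ is separable if and only if $a/k\in\CS$ for all integers $k\geq1$.
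\end{lemma}
\emph{Proof.} (a) We have $x\in\core(b)$ if and only if $g_{B,x}(b)=0$ for all non-empty $B\subseteq x^c$. By triangularity this means $b\in V_x$. The inclusions follow.

(b) As $v\in V_x$, the terms of (\ref{eq:mass}) cancel in pairs when $x\notin B$. When $x\in B$, the term $C=B$ of $\tilde m_{kv}(B)$ dominates the others as $k\to\infty$. Finally, $g_{\{x\},y}$ is positive at $v$ and vanishes on $V_y$.

(c) Here $g_{B,z}(v)\geq v(z^c)>0$.

(d) Necessity is clear. Sufficiency follows from $\tilde m_{a/k}(A)=w_a(A)/k+O(k^{-2})$ for $A\in E$. \hfill$\Box$

Part (d) is a finite form of the classical description of infinitely divisible random sets \cite{matheron}.

\subsection{Order independence}

\begin{definition}
A \emph{consistent transformation} is any map $T:\N\to\CS$ such that $T(a)=a$ for all $a\in\CS$.
\end{definition}
Every distance-minimizing map fixes the consistent b.f.s. The $L_1$ and $L_2$ solutions of \cite{cuzzolin14}, and the barycenters of its $L_\infty$ solutions, never decrease the mass of $\Theta$. They therefore fall under this definition, however ties are broken.

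The members of $\CS$ are the \emph{states} of the reasoner. In state $a$, the input $b$ leads to the state $T(a+b)$.

\begin{definition}
$T$ is \emph{order independent} if
\begin{equation}\label{eq:oi}
T\big(T(a+b)+c\big)=T\big(T(a+c)+b\big)
\end{equation}
for all $a\in\CS$ and $b,c\in\N$. It is \emph{weakly order independent} if (\ref{eq:oi}) holds for all $a,b,c\in\CS$. A hypothesis $x$ is \emph{live} if for every $a\in\CS$ there is $c\in\CS$ with $x\in\core(T(a+c))$.
\end{definition}

Let $T$ be weakly order independent, and write $a*c=T(a+c)$ for states $a,c$. This operation is commutative with neutral element $0$, and (\ref{eq:oi}) makes it associative. On each $\CS^x$ it coincides with addition, so the $k$-th power of $a$ is $ka$. We say that $c$ \emph{divides} $a$ if $a=c*d$ for some state $d$.

\subsection{Saturated states}

A state $a$ is \emph{saturated} if every state divides $ka$ for some integer $k\geq1$. The saturated states form an archimedean component of $(\CS,*)$, and part (c) below is a standard argument about such components \cite{hewitt}.

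\begin{lemma}\label{lem:saturated}
Let $T$ be weakly order independent.\\
(a) If $a$ is saturated, so is $a*c$ for every state $c$. If $ka$ is saturated for some integer $k\geq1$, so is the state $a$.\\
(b) A $*$-product that includes a doubt on each hypothesis is saturated.\\
(c) If $a,a'$ are saturated and $a*c=a'*c$, then $a=a'$.\\
(d) A hypothesis $x$ is live if and only if it lies in the core of some saturated state. In that case every state in $K_x^\circ$ is saturated.\\
(e) The $*$-product of two separable states is separable.
\end{lemma}
\emph{Proof.} Part (a) is immediate. Next, let $v$ be a state in $K_x^\circ$ and let $c\in\CS^x$. Then $kv-c\in K_x^\circ$ for large $k$, and $l(kv-c)\in\CS^x$ for large $l$. Hence
\begin{equation}\label{eq:divides}
c \text{ divides a multiple of } v .
\end{equation}

(b) For each $x$, the product is divisible by a sum of doubts, one on each hypothesis other than $x$. This sum lies in $K_x^\circ$ by Lemma \ref{lem:cones}(c), so (\ref{eq:divides}) applies.

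(c) Suppose that $c$ divides $ka$ and $la'$. Then $a*(ka)=a'*(ka)$ and $a*(la')=a'*(la')$. Iterating these identities gives $(k+l)a=(ka)*(la')=(k+l)a'$.

(d) If $x$ is live, apply the definition to a saturated state and use (a). Conversely, let $s\in\CS^x$ be saturated. Every state divides some $ks\in\CS^x$, so $x$ is live. The last claim follows from (a) and from (\ref{eq:divides}) with $c=s$.

(e) For separable $a,c$ we have $a*c=k\big((a/k)*(c/k)\big)$ for every $k$. Apply Lemma \ref{lem:cones}(d). \hfill$\Box$

In particular there is at least one live hypothesis, and the others are permanently excluded from the core once each hypothesis has been doubted. For general inputs we have the following.

\begin{lemma}\label{lem:strong}
If $T$ is order independent, then $T(a+b)=a*T(b)$ for all $a\in\CS$ and $b\in\N$. Moreover, $T(b)$ is saturated whenever $b$ gives positive mass to every non-empty set.
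\end{lemma}
\emph{Proof.} The identity is (\ref{eq:oi}) with initial state $0$ and inputs $a,b$. If all the masses of $b$ are positive, then $b'=b-\varepsilon\sum_z e_{z^c}\in\N$ for small $\varepsilon>0$, by the continuity of (\ref{eq:mass}). So $T(b)$ is the product of $T(b')$ and the doubts $\varepsilon e_{z^c}$. \hfill$\Box$

\section{Calculation: what order independence forces} \label{sec:obstructions}

\subsection{The linear structure}

Although $T$ is not assumed to be regular in any way, it conserves $D$ linear functions of the weights.

\begin{theorem}\label{the:structure}
Let $n\geq3$ and let $T$ be weakly order independent. There are linear projections $\Phi_x$ of $\R^E$ onto $V_x$, one for each live $x$, such that the following hold for all live $x,y$.
\begin{itemize}
\item[(i)] $\Phi_x(a*c)=\Phi_xa+\Phi_xc$ for all states $a,c$. The map $\Phi_x$ is injective on the saturated states, and the restrictions $\Phi_x|V_y$ and $\Phi_y|V_x$ are mutually inverse.
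\item[(ii)] $g_{B,z}(\Phi_xv)\geq0$ whenever $v\in\CS\cup K_y$, $x\in B$, $|B|\leq n-2$ and $z\notin B$.
\item[(iii)] If $x\neq y$, then $\Phi_x$ maps $\{v\in S_y: v(x^c)=0\}$ onto $\{v\in S_x: v(y^c)=0\}$, and $(\Phi_xe_{x^c})(y^c)<0$.
\end{itemize}
If $T$ is order independent, then in addition $\Phi_xT(b)=\Phi_xb$ for all $b\in\N$.
\end{theorem}
The proof is in the Appendix.

\subsection{Four or more hypotheses: consistent inputs}

Let $n\geq4$, let $x\neq y$ be live, and put $U=\Theta\setminus\{x,y\}$. By (i) and (iii), $\Phi_y$ maps the rays of $S_x$ other than that of $e_{y^c}$ bijectively onto the rays of $S_y$ other than that of $e_{x^c}$. It fixes $e_A$ when $A\supseteq\{x,y\}$. So there are a permutation $\tau$ of the proper subsets of $U$ and numbers $\lambda_C>0$ with
\[
\Phi_y\,e_{C\cup\{x\}}=\lambda_C\,e_{\tau(C)\cup\{y\}},\qquad C\subsetneq U .
\]
To determine them, let $\emptyset\neq C\subsetneq U$ and consider $v=e_{\Theta\setminus C}+e_{C\cup\{x\}}-e_x$. Each $z\neq x$ is missing from $\Theta\setminus C$ or from $C\cup\{x\}$, so $v\in K_x$. With $B=\tau(\emptyset)\cup\{y\}$, a set of at most $n-2$ elements,
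\[
\Phi_yv=e_{\Theta\setminus C}+\lambda_C\,e_{\tau(C)\cup\{y\}}-\lambda_\emptyset\,e_B .
\]
By (ii), $g_{B,z}(\Phi_yv)\geq0$ for all $z\notin B$, so in each of these sums the negative term must be offset.

For $z=x$ only the second term can offset it. Hence $\tau(\emptyset)\subseteq\tau(C)$ and $\lambda_\emptyset\leq\lambda_C$. The inclusion is strict because $\tau$ is injective. For each $z\in\tau(C)\setminus\tau(\emptyset)$ only the first term can offset it. Hence $z\in C$, $\tau(\emptyset)\cap C=\emptyset$ and $\lambda_\emptyset\leq1$.

Since $|U|\geq2$, the sets $C$ considered cover $U$. Thus $\tau(\emptyset)=\emptyset$, and $\tau(C)\subseteq C$ for all $C$. A permutation with this property is the identity. Exchanging $x$ and $y$ replaces each $\lambda_C$ by its reciprocal, so the inequalities found are equalities. We have shown that
\begin{equation}\label{eq:swap}
\Phi_y\,e_{C\cup\{x\}}=e_{C\cup\{y\}},\qquad \Phi_x\,e_{C\cup\{y\}}=e_{C\cup\{x\}}\qquad\text{for all } C\subsetneq U .
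\end{equation}

\begin{theorem}\label{the:weak}
If $n\geq4$ and $T$ is weakly order independent, at most two hypotheses are live. If $x\neq y$ are both live, then
\[
a*\big(te_{C\cup\{x\}}\big)=a*\big(te_{C\cup\{y\}}\big)
\]
for every saturated state $a$, every $t\geq0$ and every $C\subsetneq\Theta\setminus\{x,y\}$.
\end{theorem}
\emph{Proof.} For $z\in U$, (\ref{eq:swap}) gives $\Phi_xe_{yz}=\Phi_xe_{xz}$. So $\Phi_x$ is not injective on $V_z$, and $z$ is not live. The two states in the statement are saturated and have the same image under $\Phi_x$, so they are equal. \hfill$\Box$

The case $C=\emptyset$ shows the price of keeping two hypotheses live: in a saturated state, evidence for one has exactly the same effect as evidence for the other.

\subsection{Four or more hypotheses: arbitrary inputs}

When inconsistent inputs are allowed, one test input removes the second live hypothesis.

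\begin{theorem}\label{the:dictator}
If $n\geq4$ and $T$ is order independent, exactly one hypothesis $x$ is live. The core of the state is $\{x\}$ after every sequence of inputs that includes a doubt on each hypothesis. Also, $\core(T(b))=\{x\}$ for every $b$ that gives positive mass to all non-empty sets.
\end{theorem}
\emph{Proof.} Suppose that $x\neq y$ are live, and pick a third hypothesis $z$. Let $b$ give mass $2/11$ to each of $\{x,y\}$, $\{x,z\}$ and $\{y,z\}$, mass $4/11$ to $\{z\}$, and mass $1/11$ to $\Theta$. The ratio $q_b(B)/q_b(\Theta)$ is $3$ on the three pairs, $5$ on $\{x\}$ and $\{y\}$, $9$ on $\{z\}$, and $1$ on all other non-empty sets. Therefore
\[
b=\ln3\,(e_{xy}+e_{xz}+e_{yz})+\ln\tfrac59\,(e_x+e_y).
\]
By (\ref{eq:swap}), $\Phi_xb=\ln3\,(e_{xy}+2e_{xz})+2\ln\frac59\,e_x$. It follows that
\[
g_{\{x\},z}\big(\Phi_xT(b)\big)=g_{\{x\},z}(\Phi_xb)=\ln3+2\ln\tfrac59=\ln\tfrac{25}{27}<0,
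\]
which contradicts Theorem \ref{the:structure}(ii). The remaining claims follow from Lemmas \ref{lem:saturated} and \ref{lem:strong}. \hfill$\Box$

Borrowing a word from social choice, we call $x$ the \emph{dictator} of $T$. It prevails on an open dense set of b.f.s, which includes b.f.s with almost all their mass on a rival hypothesis.

\subsection{The ternary frame}

The derivation of (\ref{eq:swap}) needs $|U|\geq2$, and the ternary frame does behave differently. Let $\Theta=\{1,2,3\}$ and write
\[
\alpha_i(b)=w_b(\{i\}),\qquad \gamma_i(b)=w_b(i^c)=\ln\Big(1+\frac{m_b(i^c)}{m_b(\Theta)}\Big).
\]

\begin{theorem}\label{the:veto}
Let $n=3$ and let $T$ be order independent, with all three hypotheses live. There are constants $\kappa_1,\kappa_2,\kappa_3>0$ such that, for all $b\in\N$,
\begin{equation}\label{eq:veto}
\core(T(b))\subseteq\arg\min_i\ \gamma_i(b)/\kappa_i .
\end{equation}
If $T$ is only weakly order independent, the same holds for every $b$ that is the sum of two states.
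\end{theorem}
\emph{Proof.} By Theorem \ref{the:structure}(iii), $\Phi_1e_2$ and $\Phi_1e_3$ are multiples of $e_1$, and $\kappa_j=-(\Phi_1e_{1^c})(j^c)$ is positive for $j=2,3$. Thus $(\Phi_1b)(j^c)=\gamma_j(b)-\kappa_j\gamma_1(b)$. Put $\kappa_1=1$. For the b.f.s in the statement $\Phi_1T(b)=\Phi_1b$, so $\gamma(T(b))=\gamma(b)-\mu\kappa$ for some real $\mu$. This vector is non-negative, and it vanishes at each element of $\core(T(b))$. \hfill$\Box$

We call (\ref{eq:veto}) a \emph{weighted veto rule}. It counts only the evidence that excludes a single hypothesis, and ignores the masses of the singletons.

\section{Calculation: transformations that attain the bounds} \label{sec:constructions}

Each construction starts from a map $R$ that is compatible with Dempster's rule but may move some consistent b.f.s. We then redefine it to be the identity on $\CS$.

\begin{lemma}\label{lem:patch}
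Let $\N'$ be closed under addition, with $\CS\subseteq\N'\subseteq\N$. Let $R:\N'\to\CS$ satisfy
\begin{equation}\label{eq:compatible}
R(R(b)+c)=R(b+c),\qquad b,c\in\N'.
\end{equation}
Let $J\subseteq\N'$ satisfy $J+\N'\subseteq J$. Suppose that $J$ contains $b$ and $R(b)$ for every inconsistent $b\in\N'$, and that $R$ fixes $J\cap\CS$ pointwise. Define $T(b)=b$ on $\CS$ and $T(b)=R(b)$ on $\N'\setminus\CS$. Then (\ref{eq:oi}) holds for all $a\in\CS$ and $b,c\in\N'$.
\end{lemma}
\emph{Proof.} It suffices to show that $T(T(b)+c)=T(b+c)$ on $\N'$. This is trivial for consistent $b$. Otherwise both $R(b)+c$ and $b+c$ lie in $J$, where $T=R$, and (\ref{eq:compatible}) applies. \hfill$\Box$

For $n=2$ take $\N'=J=\N$, and let $R$ subtract the smaller of the two weights from both. This is the certainty-factor rule \cite{buchanan}, and both hypotheses are live.

\subsection{One live hypothesis}

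\begin{theorem}\label{the:one}
For every $n\geq2$ and $x\in\Theta$ there is an order-independent consistent transformation whose only live hypothesis is $x$.
\end{theorem}
\emph{Proof.} Let $b^x$ be obtained from $b$ by setting to zero the weights of the sets that miss $x$. By (\ref{eq:weights}), $b^x$ is the b.f. that keeps the focal elements of $b$ containing $x$, with renormalized masses. Put
\[
R(b)=b^x+\Big(\sum_{y\neq x}g_{\{y\},x}(b)\Big)e_x .
\]
This is a linear projection onto $V_x$, so it satisfies (\ref{eq:compatible}), and it maps $\N$ into $\CS^x$. If $b$ is inconsistent, some focal element misses $x$. The coefficient of $e_x$ is then positive, and $\core(R(b))=\{x\}$. Apply Lemma \ref{lem:patch} with $\N'=\N$ and $J=\{b:\core(b)\subseteq\{x\}\}$. A state with core $\{x\}$ keeps that core under every input, so no other hypothesis is live. \hfill$\Box$

\subsection{Two live hypotheses}

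\begin{theorem}\label{the:two}
For every $n\geq3$ and distinct $x,y\in\Theta$ there is a weakly order-independent consistent transformation for which $x$ and $y$ are live.
\end{theorem}
\emph{Proof.} Let $\N'$ be the set of finite sums of states. Let $U=\Theta\setminus\{x,y\}$, and let $\omega$ be the linear map that exchanges $x$ and $y$. Put $\rho(A)=A$ if $A\supseteq\{x,y\}$, and $\rho(A)=(A\cap U)\cup\{x\}$ otherwise. The linear map $P$ with $Pe_A=e_{\rho(A)}$ is a projection onto $V_x$, and $P\omega=P$.

For a state $a$, the vector $Pa$ is the b.f. obtained by moving the mass of each $A$ to $\rho(A)$. Indeed, $\rho(A)\supseteq B$ is equivalent to $A\supseteq B'$, where $B'=B\cup\{x\}$ if $y\in B$ and $B'=B\setminus\{x\}$ otherwise. The claim then follows from (\ref{eq:weights}), which for consistent b.f.s holds at the empty set as well. Since $\rho(A)\subseteq A\cup\{x\}$, we conclude that $P\N'\subseteq\CS^x$ and that $\core(Pb)=\{x\}$ for every inconsistent $b\in\N'$.

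For $b\in\N'$ define
\[
\ell=w_b(y^c)-w_b(x^c),\qquad \beta=(Pb)(y^c)=\ln\frac{q_b(U)}{q_b(\Theta)} .
\]
Both coatom weights lie in $[0,\beta]$, so $|\ell|\leq\beta$. Let
\[
r=\sum_{x\in A\subsetneq y^c}e_A-e_{y^c},\qquad R_0(b)=Pb+(\beta-|\ell|)\,r,
\]
and set $R(b)=R_0(b)$ if $\ell\geq0$ and $R(b)=\omega R_0(b)$ if $\ell<0$. Replacing $b$ by $R(b)$ preserves $\ell$, adds $\delta r$ to $Pb$ and subtracts $\delta$ from $\beta$, where $\delta=\beta-|\ell|$. As $\ell$, $P$ and $\beta$ are linear, (\ref{eq:compatible}) follows once we know that $R$ takes values in $\CS$.

To see this, let $m_t=\tilde m_{Pb+tr}$ for $0\leq t\leq\beta$. It is supported on the sets containing $x$, with $m_t(\Theta)=1$ and $m_t(y^c)=e^{\beta-t}-1\geq0$. Differentiating the commonalities gives
\[
\frac{d}{dt}m_t(C)=\sum_{A\cap B=C}r(A)\,m_t(B).
\]
Let $C\neq\Theta,y^c$. The coefficient of each $m_t(B)$ on the right is non-negative. Its only possible negative term comes from $A=y^c$; in that case $C\subsetneq y^c$, and the term $A=C$ cancels it. So the masses other than $m_t(\Theta)$ and $m_t(y^c)$ solve a linear system with non-negative coefficients, forcing terms and initial values, and they remain non-negative. The forcing term for $C=\{x\}$ is at least $1$, so $m_t(\{x\})>0$ for $t>0$. Hence $R_0(b)\in\CS^x$, and its core is $\{x\}$ when $b$ is inconsistent.

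Let $J$ consist of the $b\in\N'$ with $\core(b)\subseteq\{x\}$, together with those that have core $\{y\}$ and $m_b(x^c)>0$. Then $J+\N'\subseteq J$. On $J\cap\CS$ we have $\beta=|\ell|$ and $R(b)=b$. For inconsistent $b$, either $R(b)$ has core $\{x\}$, or it has core $\{y\}$ and weight $|\ell|>0$ on $x^c$. So Lemma \ref{lem:patch} applies, and we extend $T$ by $0$ outside $\N'$.

From any state, the input $e_x+te_{y^c}$ with $t$ large leads into $\CS^x$, and $e_y+te_{x^c}$ leads into $\CS^y$. \hfill$\Box$

\subsection{Three live hypotheses on the ternary frame}

By (\ref{eq:mass}), a vector $(\alpha,\gamma)$ on $\Theta=\{1,2,3\}$ belongs to $\N$ if and only if
\begin{equation}\label{eq:ternary}
\gamma_i\geq0,\qquad \alpha_i\geq-f(\gamma_j,\gamma_k)\qquad\text{whenever }\{i,j,k\}=\Theta,
\end{equation}
where $f(s,t)=-\ln(e^{-s}+e^{-t}-e^{-s-t})$. On the non-negative quadrant, $f$ vanishes on the axes and its partial derivatives lie in $[0,1]$.

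\begin{theorem}\label{the:three}
Let $n=3$. For all $\kappa_1,\kappa_2,\kappa_3>0$ there is an order-independent consistent transformation that satisfies (\ref{eq:veto}) and has three live hypotheses.
\end{theorem}
\emph{Proof.} Rescale so that all $\kappa_j\leq1$. Given $b\in\N$, let $\mu=\min_j\gamma_j/\kappa_j$, and let $i$ be the least index attaining the minimum. Define $R(b)=(\alpha',\gamma')$ by
\[
\gamma'=\gamma-\mu\kappa,\qquad \alpha'_i=\alpha_1+\alpha_2+\alpha_3+5\mu,\qquad \alpha'_j=\alpha'_k=0,
\]
where $j,k$ are the other two indices. Since $\gamma_i\leq\mu$, (\ref{eq:ternary}) gives $\alpha_j,\alpha_k\geq-\mu$. It also gives $\alpha_i\geq-f(\gamma'_j,\gamma'_k)-2\mu$. Therefore
\begin{equation}\label{eq:margin}
\alpha'_i\geq\mu-f(\gamma'_j,\gamma'_k),
\end{equation}
and $R(b)\in\CS^i$. The value of $R$ depends only on $\gamma$ and $\alpha_1+\alpha_2+\alpha_3$. It is unchanged when these are shifted by $-t\kappa$ and $5t$ respectively, which proves (\ref{eq:compatible}).

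Let $O$ be the set of b.f.s in $\N$ whose focal elements lie in one of the three chains $\{p\}\subset\{h,p\}\subset\Theta$ with $h<p$. Put $J=\N\setminus O$. This set contains all inconsistent b.f.s, and $J+\N\subseteq J$.

Let $b\in J\cap\CS^p$. Then $\mu=0$ and $i\leq p$. If $i<p$, only $\{p\}$ and $\{i,p\}$ can carry weight, which would put $b$ in $O$. So $i=p$ and $R(b)=b$.

Next suppose that $R(b)\in O$, for the chain given by $h<p$. Then $\gamma'_h=\gamma'_p=0$, so $i\leq h<p$ and $\alpha'=0$. At most one coordinate of $\gamma'$ is non-zero, so (\ref{eq:margin}) gives $\mu=0$. By (\ref{eq:ternary}) the coordinates of $\alpha$ are then non-negative, and their sum is zero. Hence $b=R(b)$, and $b$ is consistent.

Lemma \ref{lem:patch} now applies with $\N'=\N$. We have $\gamma(T(b))=\gamma(b)-\mu\kappa$ for all $b$, which gives (\ref{eq:veto}). From any state, the consistent input $t(e_{j^c}+e_{k^c})$ with $t$ large makes the third hypothesis the only minimizer in (\ref{eq:veto}). So every hypothesis is live. \hfill$\Box$

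\subsubsection{The three witnesses again}

Return to the example of the Introduction, with $x=1$, $y=2$ and $\kappa=(1,1,1)$. The inputs are $\ln\frac{10}3\,e_1$ and two copies of $\ln2\,e_2$. In every order, the transformation of Theorem \ref{the:three} ends in the state $\ln\frac{40}3\,e_1$, which gives mass $37/40$ to $\{1\}$. All three testimonies have been credited to the same hypothesis. One further doubt on hypothesis $1$, however weak, moves the entire mass $37/40$ to $\{2\}$.

\section{Discussion} \label{sec:discussion}

\subsection{Order independence versus approximation}

The dependence on order seen in the Introduction cannot be removed by changing the norm or by settling for a near-optimal solution.

\begin{corollary}\label{cor:approx}
Let $n\geq3$ and let $T$ be weakly order independent. There are a state $a$ and a hypothesis $z$ such that $z\notin\core(T(a+te_z))$ for all $t\geq0$. Consequently, for any norm on mass vectors or belief vectors, there is no constant $M$ such that $dist(b,T(b))\leq M\,dist(b,\CS)$ for all $b\in\N$.
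\end{corollary}
\emph{Proof.} If some $z$ is not live, take any saturated $a$. Otherwise $n=3$ by Theorem \ref{the:weak}, and Theorem \ref{the:veto} shows that $a=e_{z^c}$ works for any $z$. As $t\to\infty$, the mass functions of $a+te_z$ and of the state $te_z$ both tend to the unit mass on $\{z\}$. So $dist(a+te_z,\CS)\to0$. But $T(a+te_z)$ always gives $\{z\}$ mass zero, so its distance from $a+te_z$ does not tend to zero. \hfill$\Box$

\subsection{The role of the assumptions}

\begin{itemize}
\item The proof of Theorem \ref{the:weak} uses only that $*$ is a commutative and associative operation on $\CS$ which agrees with Dempster's rule when the cores meet. It therefore applies to every combination rule with these properties, whether or not the rule comes from a transformation.
\item It matters that $T$ fixes \emph{all} consistent b.f.s. Contour functions multiply, up to a factor, under Dempster's rule. So the consonant transformation of \cite{daniel} is insensitive to order and keeps every hypothesis live, on every frame.
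\item It matters that only the transformed state is retained. A reasoner who stores the untransformed combination, and transforms a copy of it when a decision is needed, is not affected.
\item We have assumed that the outputs of $T$ are non-dogmatic. Transformations that turn non-dogmatic evidence into dogmatic states are not covered.
\end{itemize}

\section{Conclusions}

We have determined, for non-dogmatic belief functions on every finite frame, how many hypotheses can stay live when consistency is restored after each combination in an order-independent way. On two hypotheses the certainty-factor rule keeps both. On three, all can be kept, and the rules that then select the core are exactly the weighted veto rules. From four hypotheses on there is a dictator, and restricting the inputs to consistent b.f.s gains just one more live hypothesis. Since distance-minimizing transformations must depend on order when $n\geq3$, it would be useful to know how small that dependence can be made for a given approximation error.

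\section*{Appendix}

We use two elementary facts. Suppose that a convex cone in a finite-dimensional real space is the union of finitely many full-dimensional polyhedral cones with disjoint interiors, called \emph{tiles}. Two tiles are \emph{adjacent} if their intersection has codimension one. The intersection then spans the only hyperplane separating them, and this hyperplane supports a facet of each.
\begin{itemize}
\item[(F1)] The adjacency graph is connected.
\item[(F2)] For each facet $Q$ of a tile, either the inequality defining $Q$ holds on the whole cone, or $Q$ is covered by the tiles adjacent across $Q$.
\end{itemize}
For (F1), join interior points of two tiles by a generic segment. For (F2), if the inequality fails somewhere, convexity puts the relative interior of $Q$ in the interior of the cone. So $Q$ is covered by the other tiles. As tiles are closed, those meeting $Q$ in a set of lower dimension can be discarded.

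\medskip
\textbf{Proof of Theorem \ref{the:structure}.} Until Step 4, the maps $\eta$ and $\Phi$ below are known only to be additive.

\emph{Step 1: additive coordinates.} Let $G$ be the Grothendieck group of $(\CS,*)$ tensored with $\mathbb{Q}$, and let $\eta:\CS\to G$ be the canonical homomorphism. Its image spans $G$. Moreover $\eta(a)=\eta(a')$ if and only if $(ka)*c=(ka')*c$ for some $k\geq1$ and some state $c$. By Lemma \ref{lem:saturated}(a,c), $\eta$ is injective on the saturated states.

The additive maps $t\mapsto\eta(te_A)$, $t\geq0$, extend jointly to an additive, hence $\mathbb{Q}$-linear, map $\R^E\to G$. The extension agrees with $\eta$ on $\CS$. Indeed, if $a^+$ and $a^-$ are the positive and negative parts of $a\in\CS^x$, then $a+a^-=a^+$ holds within $\CS^x$. We denote the extension by $\eta$ too. It is surjective, and the images of the separable states span $G$.

If $x$ is live, $\eta$ is injective on $V_x$. This is because every vector of $V_x$ is a difference of two interior points of $S_x$, and these are saturated by Lemma \ref{lem:saturated}(d). Let $Y$ be the set of live $x$ with $\eta(V_x)=G$. We shall see in Step 4 that $Y$ contains every live hypothesis. For the moment, call the proper subspaces $\eta(V_y)$, with $y$ live and $y\notin Y$, \emph{exceptional}.

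There is a saturated separable state $s$ such that $\eta(s)$ lies in no exceptional subspace. To obtain it, start from a product of doubts on all hypotheses, and treat the exceptional subspaces in turn. Choose a separable state $s'$ whose image is outside the current subspace, and replace $s$ by $(ks)*s'$. The vector $k\eta(s)+\eta(s')$ lies in the current subspace, or in any given earlier one, for at most one $k$. So a suitable $k$ exists.

For any state $a$, the state $(ka)*s$ is saturated, so its core consists of live hypotheses. Its image $k\eta(a)+\eta(s)$ lies in each exceptional subspace for at most one $k$. Hence
\begin{equation}\label{eq:generic}
(ka)*s\in\bigcup_{x\in Y}\CS^x\qquad\text{for all large integers }k .
\end{equation}
In particular $Y\neq\emptyset$.

\emph{Step 2: two tilings.} For $x\in Y$ put $\Phi_x=(\eta|V_x)^{-1}\circ\eta$. Let
\[
\Phi=(\Phi_x)_{x\in Y}:\R^E\to\prod_{x\in Y}V_x .
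\]
This map has the same kernel as $\eta$. The closure $L$ of its image is a real vector space. The coordinate projections $\pi_x:L\to V_x$ are real-linear and surjective, and $\pi_x\Phi$ is the identity on $V_x$. Define the full-dimensional polyhedral cones
\[
\hat S_x=\pi_x^{-1}(S_x)\subseteq\hat K_x=\pi_x^{-1}(K_x),\qquad x\in Y .
\]
Every point $p$ in the image of $\Phi$ satisfies $p=\Phi(\pi_xp)$, and this image is dense in $L$. So $\hat S_x$ is the closure of $\Phi(S_x)$. By Lemma \ref{lem:cones}(a,b), $\hat K_x$ is the closure of the set of positive rational multiples of points of $\Phi(\CS^x)$.

The cones $\hat K_x$ have disjoint interiors. Otherwise, by density, $\eta(v)=\eta(v')$ for some $v\in K_x^\circ$ and $v'\in K_y^\circ$ with $x\neq y$. For large $k$, both $kv$ and $kv'$ are saturated states, so $v=v'$. This contradicts Lemma \ref{lem:cones}(b).

Let $\hat K=\bigcup_{x\in Y}\hat K_x$ and $\hat S=\bigcup_{x\in Y}\hat S_x$. By (\ref{eq:generic}), $\Phi(a)+\Phi(s)/k\in\hat K$ for all large $k$. Hence $\Phi(a)\in\hat K$ for every state $a$. In the same way, Lemma \ref{lem:saturated}(e) gives $\Phi(a)\in\hat S$ for every separable state $a$.

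Thus $\hat K$ is the closure of the positive rational multiples of $\Phi(\CS)$, and $\hat S$ is the closure of the image of the separable states. Both sets are closed under addition and under positive rational scaling, because $\Phi(a*c)=\Phi(a)+\Phi(c)$. So $\hat K$ and $\hat S$ are convex cones, tiled by the $\hat K_x$ and the $\hat S_x$ respectively.

\emph{Step 3: the common facets.} Suppose that $\hat S_y$ is adjacent to $\hat S_x$, across the facet of $\hat S_x$ given by $(\pi_xp)(A)=0$, where $x\in A$.

If $A$ is not a coatom, Lemma \ref{lem:cones}(c) puts the relative interior of this facet in the interior of $\hat K_x$. That interior misses $\hat K_y\supseteq\hat S_y$, a contradiction. So $A$ is a coatom. If $y\in A$, the point $p=\Phi(e_A)$ lies in $\hat S_y$ and has $(\pi_xp)(A)=1$, which is the wrong side of the separating hyperplane. Hence $A=y^c$.

So the facet
\[
Q_{xy}=\{p\in\hat S_x:(\pi_xp)(y^c)=0\}
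\]
has $\hat S_y$ as the only tile across it. By (F2), $Q_{xy}\subseteq\hat S_y$, and by symmetry
\begin{equation}\label{eq:wall}
Q_{xy}=\hat S_x\cap\hat S_y=Q_{yx}.
\end{equation}
The largest subspace contained in $Q_{xy}$ is $\ker\pi_x$, so $\ker\pi_x=\ker\pi_y$. By (F1) all the kernels coincide. Their intersection is zero, so every $\pi_x$ is an isomorphism. Thus $\dim L=D$, and $\hat S_x$ is the simplicial cone generated by the vectors $\Phi(e_A)$ with $x\in A$.

Adjacency is transitive. Let $\hat S_y$ be adjacent to $\hat S_x$ and to $\hat S_z$, with $x\neq z$. Then $\hat S_x\cap\hat S_z$ contains $Q_{yx}\cap Q_{yz}$, which has dimension $D-2$. It also contains $\Phi(e_{y^c})$, which is outside the span of $Q_{yx}=Q_{xy}$. So it has dimension $D-1$. By (F1), any two tiles are therefore adjacent, and (\ref{eq:wall}) holds for all distinct $x,y\in Y$.

The remaining generator $\Phi(e_{x^c})$ of $\hat S_y$ is strictly separated from $\hat S_x$ by the span of $Q_{xy}$. Together with (\ref{eq:wall}), this proves (iii) for $x,y\in Y$. Also, no tile is adjacent to $\hat S_x$ across a facet that belongs to a non-coatom, so (F2) gives
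\begin{equation}\label{eq:pos-s}
(\pi_xp)(A)\geq0\qquad\text{for } p\in\hat S,\ x\in A,\ |A|\leq n-2 .
\end{equation}

Now consider the larger tiles. Since $\hat K_x\cap\hat K_y\supseteq Q_{xy}$, the cone $\hat K_y$ is adjacent to $\hat K_x$ across the hyperplane $(\pi_xp)(y^c)=0$ and no other.

If $x\in B$, $|B|\leq n-2$ and $z\notin B$, then $g_{B,z}\geq0$ defines a facet of $K_x$ in a different hyperplane. To check this, use the coordinates $\varphi(C)=\sum_{A\supseteq C}v(A)$, for $x\in C$, on $V_x$. Then $\varphi(\Theta)=0$ and $g_{B,z}=\varphi(B)-\varphi(B\cup\{z\})$. Take $\varphi(C)=n-|C|$, except that $\varphi(B)=\varphi(B\cup\{z\})=n-|B|-\frac12$. At this point $g_{B,z}\geq0$ is the only tight inequality, as required. By (F2),
\begin{equation}\label{eq:pos-k}
g_{B,z}(\pi_xp)\geq0\qquad\text{for } p\in\hat K,\ x\in B,\ |B|\leq n-2,\ z\notin B .
\end{equation}
This proves (ii) for $x,y\in Y$.

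\emph{Step 4: linearity.} Fix $x\in Y$. The functionals in (\ref{eq:pos-s}) and (\ref{eq:pos-k}) span the dual of $V_x$. Indeed, given $z\neq x$, choose $z'\notin\{x,z\}$, which is possible since $n\geq3$. With $B=\Theta\setminus\{z,z'\}$ we have $v(z^c)=g_{B,z}(v)-v(B)$.

For each such functional $\xi$ and each $A\in E$, the function $t\mapsto\xi(\Phi_x(te_A))$ is additive. It is non-negative for $t\geq0$, because $\Phi(te_A)\in\hat S$. It is therefore linear. So every $\Phi_x$ is real-linear, and $\Phi$ is a real-linear map onto $L$.

If $y$ is live, $\Phi$ is injective on $V_y$, and $\dim V_y=D=\dim L$. Hence $\Phi(V_y)=L$, so $\eta(V_y)=G$ and $y\in Y$. Thus $Y$ is the set of all live hypotheses, and (ii) and (iii) are proved in full. Part (i) follows from the definition of $\Phi_x$ and from Step 1.

Finally, let $T$ be order independent and let $b\in\N$. Both $b^+$ and $b^-$ are sums of simple support functions, which are states. Repeated use of Lemma \ref{lem:strong} and (i) gives
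\[
\Phi_xT(b+b^-)=\Phi_xT(b)+\Phi_xb^-,\qquad \Phi_xT(b^+)=\Phi_xb^+ .
\]
Since $b+b^-=b^+$, it follows that $\Phi_xT(b)=\Phi_xb$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{shafer}
G.~Shafer, A Mathematical Theory of Evidence, Princeton University Press, 1976.

\bibitem{cuzzolin09}
F.~Cuzzolin, Consistent approximations of belief functions, in: Proceedings of ISIPTA'09, Durham, UK, 2009.

\bibitem{cuzzolin14}
F.~Cuzzolin, Consistent transformations of belief functions, arXiv:1407.8151 (2014).

\bibitem{dubois90}
D.~Dubois, H.~Prade, Consonant approximations of belief functions, International Journal of Approximate Reasoning 4 (1990) 419--449.

\bibitem{buchanan}
B.~G. Buchanan, E.~H. Shortliffe (Eds.), Rule-Based Expert Systems: The MYCIN Experiments of the Stanford Heuristic Programming Project, Addison-Wesley, 1984.

\bibitem{hajek}
P.~H\'ajek, T.~Havr\'anek, R.~Jirou\v{s}ek, Uncertain Information Processing in Expert Systems, CRC Press, 1992.

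\bibitem{daniel}
M.~Daniel, Non-conflicting and conflicting parts of belief functions, in: Proceedings of ISIPTA'11, Innsbruck, Austria, 2011.

\bibitem{yager}
R.~R. Yager, On the Dempster-Shafer framework and new combination rules, Information Sciences 41 (1987) 93--137.

\bibitem{dubois88}
D.~Dubois, H.~Prade, Representation and combination of uncertainty with belief functions and possibility measures, Computational Intelligence 4 (1988) 244--264.

\bibitem{smets07}
P.~Smets, Analyzing the combination of conflicting belief functions, Information Fusion 8 (2007) 387--412.

\bibitem{smets95}
P.~Smets, The canonical decomposition of a weighted belief, in: Proceedings of IJCAI'95, 1995, pp. 1896--1901.

\bibitem{matheron}
G.~Matheron, Random Sets and Integral Geometry, Wiley, 1975.

\bibitem{hewitt}
E.~Hewitt, H.~S. Zuckerman, The $l_1$-algebra of a commutative semigroup, Transactions of the American Mathematical Society 83 (1956) 70--97.

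\end{thebibliography}

\end{document}
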